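# The Statistical Cost of Incentive-Compatible Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

When multi-class logistic regression is fitted by maximum likelihood, a data provider can sometimes raise the predicted probability of her true label by reporting a false one. We show that the same model can be fitted in an incentive-compatible way, and we determine exactly how much accuracy this costs. Minimizing the convex loss $e^{-z_y}+\sum_c z_c$ of the class scores $z$ is incentive-compatible on every dataset, and it estimates the logistic model at the usual rate $d/n$. Over all incentive-compatible estimators, the local asymptotic minimax excess log loss is $V/2n$, where $V$ is the value of an explicit convex program that replaces the Cramér–Rao bound. The lower bound covers randomized and Bayesian incentive-compatible estimators. It is attained by a deterministic estimator that is incentive-compatible on every dataset. With two classes, $V$ is the number of parameters. With three classes and planar data, it can be arbitrarily larger. In total variation distance, by contrast, an incentive-compatible estimator always meets the standard asymptotic bound for maximum likelihood.

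## 1 Introduction

Consider a lender that publishes a logistic model for sorting applicants into several categories. The applicants' features can be verified, but the training labels are self-reported, and each applicant wants the published model to place her in her true category. The lender needs honest reports. It also needs accurate class probabilities, because it sets its prices from them.

In the underlying mechanism design problem, each agent has a public data point and a private label. The principal collects the reported labels and publishes one weight matrix, with no payments and no exceptions for individual agents. Anonymous (2020) gives a numerical example with three classes in which maximum likelihood rewards a false report. That paper proposes two kinds of remedy. One is to use the zero-one or the absolute loss, which do not estimate class probabilities. The other is to leave the logistic model for a separable classifier, in which each class is fitted on its own. This leaves two questions. Can the logistic model itself be estimated in an incentive-compatible way? If it can, how accurately?

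We start with an estimator that answers the first question. For each class $c$ separately, it chooses the weights $w_c$ to minimize

$$\sum_{i:\,y_i=c}e^{-w_c\cdot x_i}+\sum_{i=1}^n w_c\cdot x_i .$$

A false report can only lower the score of the agent's true class and raise the score of the class she names, so it never helps her. One would expect such a rule to be inconsistent, since it ignores the normalizing constant that couples the classes. Each fitted vector is indeed asymptotically biased in general. With this loss, however, *all classes have the same bias*, and it cancels in the softmax (Theorem 1).

The second question has an exact answer. Suppose that a report $y$ at a point $x$ moves the estimate by about $\psi(x,y)/n$, and let $s(x,a)$ be the gradient of the log-probability of class $a$ at $x$. To first order, an agent with label $a$ does not want to report $b$ when

$$\langle s(x,a),\ \psi(x,a)-\psi(x,b)\rangle\ge 0 .$$

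Adding these linear constraints to the variational problem behind the Cramér–Rao bound gives a number $V$. Theorem 2 shows that no incentive-compatible estimator, however irregular, has local minimax risk asymptotically below $V/2n$. It also shows that these first-order constraints are the only obstacle. The risk $V/2n$ is attained with exact incentive compatibility on all datasets, including those that look nothing like the model.

Without incentives, the corresponding risk is $D/2n$, where $D$ is the number of parameters. If $p_{\min}$ is the smallest class probability, then $V/D\le 1/(2p_{\min})$, and there are five-point distributions in the plane for which $V/D$ is at least of order $p_{\min}^{-1/4}$. This blow-up does not occur in total variation distance (Corollary 1).

The accuracy guarantees assume that the logistic model is correct, while the incentive guarantees do not. Theorem 2 is asymptotic in fixed dimension. Its optimal estimator uses the distribution of the public features, and we make no claim about its running time.

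Previous work falls into three groups. The first group studies learning from strategic labels without payments.

1. For regression, Dekel, Fischer, and Procaccia (2010) and Chen, Podimata, Procaccia, and Shah (2018) construct strategyproof rules. Huang, Pan, Mitzenmacher, Tambe, and Chen (2026) determine the best worst-case approximation of least squares by such rules. Caragiannis, Procaccia, and Shah (2016) study truthful estimation of a univariate mean.
2. For classification, Meir, Procaccia, and Rosenschein (2012) study binary labels and zero-one risk. Anonymous (2020) introduces the model used here and the idea that separate, monotonic fits remove the incentive to lie. Theorem 1(a) applies that idea. The incentive-compatible logistic regression of Krishnaswamy, Li, Rein, Zhang, and Conitzer (2020) concerns a different problem, in which agents withhold features.

The second group studies related estimators without incentives. For a single class, the objective above is the dual problem of entropy balancing (Hainmueller, 2012; Chan, Yam, and Zhang, 2016), which Zhao and Percival (2017) connect to binary logistic models. If the scores are constrained to sum to zero, the loss becomes that of Zhu, Zou, Rosset, and Hastie (2009), but this constraint couples the classes. The consistent pairwise fits of Begg and Gray (1984) are coupled through a reference class. The Poisson fits of Taddy (2015) are separate but inconsistent in general, and Fan, Okar, and Shi (2024) restore consistency by iterating between classes.

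The last group supplies techniques. Optimizing an influence function under side constraints comes from robust statistics (Hampel, Ronchetti, Rousseeuw, and Stahel, 1986). We use Hájek projections and one-step corrections (van der Vaart, 1998) and the integration by parts behind the van Trees inequality (Gill and Levit, 1995). Absorbing small incentive errors in a strictly truthful component appears in Nissim, Smorodinsky, and Tennenholtz (2012). Corollary 1 combines the change of coordinates of Lewis (1978) with unit-length influences, whose incentive properties are studied by El-Mhamdi, Farhadkhani, Guerraoui, and Hoang (2023).

## 2 Logistic Regression

### 2.1 Model

There are $n$ agents and $k\ge2$ classes. Agent $i$ has a public point $x_i\in\mathbb R^d$, whose first coordinate is $1$, and a private label $y_i\in\{1,\dots,k\}$. A $k\times d$ matrix $W$ with rows $w_c$ gives the probabilities

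$$p_c(x;W)=\frac{e^{w_c\cdot x}}{Z(x;W)},\qquad Z(x;W)=\sum_{c=1}^k e^{w_c\cdot x}.$$

These do not change when one vector is added to every row. Let $\Pi=I-\mathbf 1\mathbf 1^\top/k$, so that $\Pi W$ is $W$ with its average row subtracted. The parameter space $\Theta$ consists of the matrices whose rows sum to zero, and it has dimension $D=(k-1)d$. We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm, and $u\otimes v$ for the operator $\vartheta\mapsto u\langle v,\vartheta\rangle$.

An estimator maps a dataset $S$ of points and reported labels to $\hat\theta(S)\in\Theta$. We write $\mathbb P_n$ for the average over $S$, and $S^{i\to a}$ for the dataset in which the report of agent $i$ is set to $a$.

**Definition 1.** An estimator is *incentive-compatible* if, for every dataset $S$, agent $i$, and labels $a,b$,

$$p_a\big(x_i;\hat\theta(S^{i\to a})\big)\ \ge\ p_a\big(x_i;\hat\theta(S^{i\to b})\big).$$

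For a randomized estimator, both sides are averaged over its randomness.

To measure accuracy, we draw the pairs $(x_i,y_i)$ independently, with $x_i\sim\mu$ and $y_i\sim p(x_i;\theta)$. Expectations under this law are written $\mathbb E_\theta$. Throughout, $\mathbb E_\mu xx^\top$ is positive definite and $\mathbb E_\mu e^{t|x|}<\infty$ for all $t$. The excess log loss and the risk are

$$\mathcal L(\theta,\vartheta)=\mathbb E_\mu\,\mathrm{KL}\big(p(x;\theta)\,\|\,p(x;\vartheta)\big),\qquad R_n(\theta)=\mathbb E_\theta\,\mathcal L(\theta,\hat\theta).$$

The lower bound needs only the following consequence of Definition 1.

**Definition 2.** An estimator is *Bayesian incentive-compatible* if, for all $\theta,i,a,b$ and $\mu$-almost all $x$,

$$\mathbb E_\theta\big[p_a(x;\hat\theta)\mid x_i=x,\,y_i=a\big]\ \ge\ \mathbb E_\theta\big[p_a(x;\hat\theta)\mid x_i=x,\,y_i=b\big].$$

The score function is $s_\theta(x,y)=\nabla_\theta\log p_y(x;\theta)=(e_y-p(x;\theta))x^\top\in\Theta$. The Fisher information $F_\theta=\mathbb E_\theta[s_\theta\otimes s_\theta]$ is positive definite on $\Theta$. It defines the norm

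$$\|\vartheta\|_\theta^2=\langle\vartheta,F_\theta\vartheta\rangle=\mathbb E_\mu\sum_{a<b}p_ap_b\big((\vartheta x)_a-(\vartheta x)_b\big)^2\le\tfrac12\,\mathbb E_\mu|\vartheta x|^2, \tag{1}$$

where $p_a=p_a(x;\theta)$. The function $\mathcal L(\theta,\cdot)$ is convex, has its minimum $0$ at $\theta$, and has Hessian $F_\vartheta$ at $\vartheta$.

### 2.2 The Balancing Loss

**Definition 3.** The *balancing loss* is $\ell(z,y)=e^{-z_y}+\sum_c z_c$. Its empirical risk at $W$ is $\sum_c Q_c(w_c)$, where

$$Q_c(w)=\mathbb P_n\big[\mathbb 1_{\{y=c\}}e^{-w\cdot x}+w\cdot x\big].$$

Given a radius $\rho$, let $\tilde w_c$ be the minimizer of $Q_c$ on $\{|w|\le\rho\}$ that has the smallest norm. Let $\tilde W$ have rows $\tilde w_c$. The *balancing estimator* is $\tilde\theta=\Pi\tilde W$.

The estimator is computed by solving $k$ convex problems in $d$ variables. The next lemma shows why it is consistent.

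**Lemma 1.** *There is a smooth function $u:\Theta\to\mathbb R^d$ such that, for every class $c$, the unique minimizer of $\mathbb E_\theta Q_c$ on $\mathbb R^d$ is $w_c^\circ(\theta)=\theta_c+u(\theta)$. Moreover,*

$$\mathbb E_\mu|u(\theta)\cdot x|\le 1+2\,\mathbb E_\mu\log Z(x;\theta). \tag{2}$$

*Proof.* Write $Z=Z(x;\theta)$. Since $p_c(x;\theta)e^{-\theta_c\cdot x}=1/Z$,

$$\mathbb E_\theta Q_c(\theta_c+u)=\Gamma(u)+\theta_c\cdot\mathbb E_\mu x,\qquad \Gamma(u)=\mathbb E_\mu\big[e^{-u\cdot x}/Z+u\cdot x\big].$$

The function $\Gamma$ does not depend on $c$, and its Hessian is positive definite. The rows of $\theta$ sum to zero, so $Z\ge1$ and $\Gamma(0)\le1$. Applying $e^{-t}+t\ge|t|$ with $t=u\cdot x+\log Z$ gives

$$\Gamma(u)\ge\mathbb E_\mu|u\cdot x|-2\,\mathbb E_\mu\log Z .$$

So $\Gamma$ has a unique minimizer, and it satisfies (2). Smoothness follows from the implicit function theorem. □

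**Theorem 1.**

*(a) The balancing estimator is incentive-compatible for all $n,d,k$ and $\rho$.*

*(b) Suppose that $\mathbb E_\mu xx^\top=I$, that $\mathbb E_\mu e^{v\cdot x}\le2e^{\kappa|v|^2}$ for all $v$, and that the rows of $\theta$ have norm at most $B$. There is $\rho_0=\rho_0(\kappa,B,k)$ such that, for $\rho\ge\rho_0$ and all $n$ and $d$,*

$$R_n(\theta)\le C(\kappa,B,k,\rho)\,\frac dn .$$

*Proof.* (a) Let unprimed quantities refer to $S^{i\to b}$ and primed ones to $S^{i\to a}$, where $a\ne b$. For $c\notin\{a,b\}$ we have $Q_c'=Q_c$, so $\tilde w_c'=\tilde w_c$. For class $a$ we have $Q_a'(w)=Q_a(w)+e^{-w\cdot x_i}/n$. Adding the inequalities $Q_a(\tilde w_a)\le Q_a(\tilde w_a')$ and $Q_a'(\tilde w_a')\le Q_a'(\tilde w_a)$ gives $\tilde w_a'\cdot x_i\ge\tilde w_a\cdot x_i$. In the same way, $\tilde w_b'\cdot x_i\le\tilde w_b\cdot x_i$. So every margin $(\tilde w_a-\tilde w_c)\cdot x_i$ is at least as large under the report $a$. The probability $p_a$ is increasing in these margins.

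(b) The constants in this part do not depend on $n$ or $d$. For a unit vector $v$, the variable $v\cdot x$ has second moment $1$ and bounded fourth moment. The Paley–Zygmund inequality gives $\mathbb P\{|v\cdot x|\ge1/2\}\ge\alpha$ for some $\alpha=\alpha(\kappa)>0$. Also $\mathbb E_\mu\log Z\le\log(2k)+\kappa B^2$. By (2), $|u(\theta)|$ is bounded in terms of $\kappa,B,k$, and hence $|w_c^\circ|\le\rho_0$ for a suitable $\rho_0$.

By Chebyshev's inequality there is a constant $M$ with the following property. For each $|w|\le\rho$, with probability at least $1-\alpha/2$, the numbers $|w\cdot x|,|\theta_1\cdot x|,\dots,|\theta_k\cdot x|$ are all at most $M$. Therefore each event

$$\{y=c,\ \ w\cdot x\le M,\ \ |v\cdot x|\ge1/2\},\qquad |w|\le\rho,\ |v|=1,$$

has probability at least $\beta=\alpha e^{-2M}/(2k)$.

For fixed $c$, these events form a class of VC dimension at most $m=O(d)$. For $n\ge m$, the Vapnik–Chervonenkis inequality bounds the probability that some empirical frequency is off by more than $t$ by $8(en/m)^me^{-nt^2/32}$ (Devroye, Györfi, and Lugosi, 1996, Chapters 12–13). So if $n\ge Cd$, all these frequencies are at least $\beta/2$, except with probability $Ce^{-n/C}$.

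When they are, $\nabla^2Q_c\succeq\lambda I$ on the ball, with $\lambda=e^{-M}\beta/8$. It follows that $|\tilde w_c-w_c^\circ|\le|\nabla Q_c(w_c^\circ)|/\lambda$. By Lemma 1, this gradient is an average of independent centered vectors. Since $\mathbb E_\mu|x|^4\le Cd^2$, the Cauchy–Schwarz inequality gives

$$\mathbb E_\theta|\nabla Q_c(w_c^\circ)|^2=\frac1n\,\mathbb E_\theta\Big[\big(1-\mathbb 1_{\{y=c\}}e^{-w_c^\circ\cdot x}\big)^2|x|^2\Big]\le\frac{Cd}n .$$

On the exceptional event, and when $n<Cd$, use $|\tilde w_c-w_c^\circ|\le2\rho$. Thus $\mathbb E_\theta|\tilde w_c-w_c^\circ|^2\le Cd/n$ for all $n$.

Let $W^\circ(\theta)$ have rows $w_c^\circ(\theta)$. Lemma 1 gives $\Pi W^\circ(\theta)=\theta$. By (1),

$$\mathcal L(\theta,\tilde\theta)\le\tfrac14|\tilde\theta-\theta|^2\le\tfrac14|\tilde W-W^\circ(\theta)|^2 ,$$

and taking expectations proves the claim. □

The proof of (a) is unchanged if each $Q_c$ has its own penalty, such as a ridge or lasso term. It controls every margin, so it also covers a principal who assigns the class with the highest score and breaks ties in a fixed order.

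## 3 Other Estimators

The balancing estimator has the usual rate, but its constant need not be the best one. This section defines the constant that turns out to be optimal and shows that it can be large. From now on, $k$, $d$ and $\mu$ are fixed, and $\mu$ has compact support $\mathcal X$.

### 3.1 Influence Functions

Let $L^2$ be the space of functions $\psi:\mathcal X\times\{1,\dots,k\}\to\Theta$ with $\sum_y\mathbb E_\mu|\psi(x,y)|^2<\infty$. For $a\ne b$, define the *gain from truthfulness*

$$g_\theta^{ab}[\psi](x)=\langle s_\theta(x,a),\ \psi(x,a)-\psi(x,b)\rangle .$$

**Definition 4.** A function $\psi\in L^2$ is *feasible at* $\theta$ if it satisfies the following conditions.

- (C1) $\sum_y p_y(x;\theta)\,\psi(x,y)=0$ for almost all $x$.
- (C2) $\mathbb E_\theta[\psi\otimes s_\theta]=I$.
- (C3) $g_\theta^{ab}[\psi](x)\ge0$ for all $a\ne b$ and almost all $x$.

The *incentive-compatible information bound* is

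$$V(\theta)=\min\big\{\mathbb E_\theta\|\psi\|_\theta^2:\ \psi\text{ is feasible at }\theta\big\}.$$

Conditions (C1) and (C2) are the classical conditions on an influence function, and (C3) is the incentive constraint. If $\mu$ has finite support, this is a finite quadratic program. The program always has a strictly feasible point.

**Lemma 2.** *Let $\omega$ be continuous and positive on $\mathcal X$, and let $H=\mathbb E_\mu[\omega xx^\top]$. Then*

$$\psi(x,y)=\frac{\omega(x)}{p_y(x;\theta)}\,\Pi e_y\,(H^{-1}x)^\top \tag{3}$$

*is feasible at $\theta$, and $g_\theta^{ab}[\psi](x)=\omega(x)\,x^\top H^{-1}x/p_a(x;\theta)>0$.*

*Proof.* (C1) holds because $\Pi\mathbf 1=0$. For $\vartheta\in\Theta$ we have $\langle s_\theta(x,y),\vartheta\rangle=(\vartheta x)_y-p\cdot\vartheta x$. Therefore

$$\mathbb E_\theta[\psi\,\langle s_\theta,\vartheta\rangle]=\mathbb E_\mu[\omega\,\Pi\vartheta xx^\top]H^{-1}=\vartheta,$$

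which is (C2). The formula for the gain follows from $(e_a-p)\cdot(e_a/p_a-e_b/p_b)=1/p_a$. □

Let $p_{\min}$ be the minimum of $p_c(x;\theta)$ over all classes $c$ and all $x\in\mathcal X$.

**Proposition 1.** *The minimum defining $V$ is attained, $V$ is lower semicontinuous, and*

$$D\le V(\theta)\le\frac{D}{2p_{\min}} .$$

*We have $V(\theta)=D$ if and only if $F_\theta^{-1}s_\theta$, the influence function of maximum likelihood, satisfies (C3). This always holds when $k=2$.*

*Proof.* The feasible set is nonempty, closed and convex, so the minimum is attained. Taking $\omega=1$ in (3) and using (1) gives

$$V(\theta)\le\frac{k-1}{2k}\,\mathbb E_\mu\Big[x^\top H^{-1}x\sum_y\frac1{p_y}\Big]\le\frac{D}{2p_{\min}} .$$

Suppose $\theta_j\to\theta$. The minimizers at $\theta_j$ are bounded in $L^2$, and $p$, $s$ and $F$ converge uniformly. Condition (C3) is equivalent to $\mathbb E_\mu[h\,g_\theta^{ab}[\psi]]\ge0$ for all bounded $h\ge0$. So every weak limit point of these minimizers is feasible at $\theta$. Norms are weakly lower semicontinuous, and hence $V(\theta)\le\liminf V(\theta_j)$.

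Taking the trace in (C2) gives $\mathbb E_\theta\langle\psi,s_\theta\rangle=D$, so

$$\mathbb E_\theta\|\psi\|_\theta^2=D+\mathbb E_\theta\|\psi-F_\theta^{-1}s_\theta\|_\theta^2 .$$

This proves the lower bound and the condition for equality. If $k=2$, then $s_\theta(x,a)=p_b\,(s_\theta(x,a)-s_\theta(x,b))$, and (C3) holds because $F_\theta^{-1}$ is positive definite. □

### 3.2 An Example

The following example uses the three decision boundaries at $120$ degrees from the example of Anonymous (2020). Almost all the information about the overall scale of the weights comes from rare class-3 labels at one point, so an efficient estimator reacts strongly to them. The class-1 agents at that point slightly prefer a smaller scale, and they could obtain it by reporting class 3.

**Proposition 2.** *Let $k=d=3$. There is a constant $C$ such that, for every small $\eta>0$, some five-point distribution $\mu$ and some $\theta$ have $p_{\min}=\eta^4/(2+\eta^4)$ and $V(\theta)\ge1/(C\eta)$.*

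*Proof.* All constants in this proof are independent of $\eta$. Write $x=(1,v)$ with $v\in\mathbb R^2$, and let $\equiv$ denote equality up to a multiple of $\mathbf 1$. Take unit vectors with $v_1+v_2+v_3=0$, and let $\theta^*\in\Theta$ have rows $(0,-\frac23v_c)$. Then $\theta^*(1,v_c)\equiv-e_c$. Let $v_0$ be the point with

$$\theta^*(1,v_0)\equiv(0,\eta,-1/4).$$

This point stays bounded as $\eta\to0$. Let $\mu$ put mass $\eta^2$ on $v_0$ and split the rest equally among $0,v_1,v_2,v_3$. Set $\theta=4\log(1/\eta)\,\theta^*$.

The class probabilities are uniform at the origin. At $v_c$, for $c=1,2,3$, class $c$ has probability $\eta^4/(2+\eta^4)$ and the other two classes are equally likely. At $v_0$, the probabilities are proportional to $(1,\eta^{-4\eta},\eta)$.

We first bound the Fisher norm. Decompose $\vartheta\in\Theta$ orthogonally as $t\theta^*+\vartheta^\perp$. In (1), consider all pairs of classes at the origin, and at each $v_c$ the pair that excludes $c$. These terms have weights bounded away from zero. If they all vanish, then $\vartheta$ has no intercept and $\vartheta(1,v_c)\equiv-t_ce_c$ for some numbers $t_c$. The relation $\sum_cv_c=0$ forces $t_1=t_2=t_3$, so $\vartheta$ is a multiple of $\theta^*$. These terms therefore contribute at least $|\vartheta^\perp|^2/C$. The pair $(1,3)$ at $v_0$ has weight of order $\eta^3$ and score difference $t/4+O(|\vartheta^\perp|)$. Hence

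$$|\vartheta^\perp|^2+\eta^3t^2\le C\|\vartheta\|_\theta^2 .$$

Write $V=V(\theta)$, and decompose the minimizer as $\psi=\tau\theta^*+\psi^\perp$. Then

$$\mathbb E_\theta|\psi^\perp|^2\le CV,\qquad \mathbb E_\theta\tau^2\le CV\eta^{-3}. \tag{4}$$

Let $\sigma=\langle s_\theta,\theta^*\rangle$. Condition (C2) gives $\mathbb E_\theta[\tau\sigma]=1$. We bound the contribution of each point to this expectation.

At the origin, $\sigma=0$. At each of $v_1,v_2,v_3$, the conditional second moment of $\sigma$ is at most $\eta^4$. By (4) and Cauchy–Schwarz, these points contribute at most $C\sqrt{V\eta}$.

At $v_0$, use subscripts for the label. The mean of $(0,\eta,-1/4)$ under $p$ is $(3/8+o(1))\eta$, so

$$\sigma_1=-(3/8+o(1))\eta,\qquad\sigma_2=O(\eta),\qquad\sigma_3=-1/4+o(1).$$

The three pairs $(v_0,y)$ have probabilities of order $\eta^2,\eta^2,\eta^3$. By (4),

$$|\tau_1|,|\tau_2|\le C\sqrt{V\eta^{-5}},\qquad|\psi_1^\perp|,|\psi_3^\perp|\le C\sqrt{V\eta^{-3}} .$$

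Condition (C3) for $a=1$ and $b=3$ reads

$$\sigma_1(\tau_1-\tau_3)+\langle s_1,\psi_1^\perp-\psi_3^\perp\rangle\ge0 .$$

Since $\sigma_1$ is negative and of order $\eta$, this gives $\tau_1-\tau_3\le C\sqrt{V\eta^{-5}}$. Using $\sum_yp_y\sigma_y=0$, the contribution of $v_0$ is

$$\eta^2\big[p_2\sigma_2(\tau_2-\tau_1)+p_3|\sigma_3|(\tau_1-\tau_3)\big]\le C\eta^3\sqrt{V\eta^{-5}}=C\sqrt{V\eta}.$$

Altogether, $1\le C\sqrt{V\eta}$. □

The worst-case growth of $V/D$ is therefore polynomial in $1/p_{\min}$, with an exponent between $1/4$ and $1$. We do not determine this exponent.

## 4 Generalization

Definition 4 describes only first-order behavior at the model. An estimator need not have an influence function, and Definition 1 constrains it on every dataset. The next theorem shows that $V$ nevertheless gives the optimal risk over all estimators.

**Theorem 2.**

*(a) Every sequence of Bayesian incentive-compatible estimators, possibly randomized, satisfies, for every $\theta_0\in\Theta$,*

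$$\liminf_{n\to\infty}\ \sup_{|\theta-\theta_0|\le n^{-1/4}}2nR_n(\theta)\ \ge\ V(\theta_0).$$

*(b) The function $V$ is continuous. There is a sequence of deterministic incentive-compatible estimators such that, for every compact $K\subset\Theta$,*

$$\limsup_{n\to\infty}\ \sup_{\theta\in K}\big(2nR_n(\theta)-V(\theta)\big)\le0 .$$

One sequence therefore attains the bound in (a) at every $\theta_0$. Neither randomization nor the weaker Definition 2 lowers the asymptotic risk. Without incentive constraints, the classical value of this limit is $D$, so the cost of incentive compatibility is exactly the factor $V(\theta_0)/D$.

### 4.1 The Lower Bound

We extract a feasible function from an arbitrary estimator. The main difficulty is that an estimator might create incentives through rare, large changes in its output. Step 3 shows that, at risk $O(1/n)$, such changes have a negligible effect.

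*Proof of Theorem 2(a).* Let $U_n=\{\theta:|\theta-\theta_0|\le n^{-1/4}\}$. Suppose that $2nR_n\le\bar V<\infty$ on $U_n$ along a subsequence. We work along this subsequence and show that $V(\theta_0)\le\bar V$. All estimates below are uniform over $\theta\in U_n$.

Convexity and the positive definite Hessian give

$$\mathcal L(\theta,\vartheta)\ge C^{-1}\min\{|\vartheta-\theta|^2,\ |\vartheta-\theta|\}.$$

Fix $\delta\in(0,1)$. Let $\mathcal A=\{|\hat\theta-\theta_0|\le\delta\}$ and $T=(\hat\theta-\theta)\mathbb 1_{\mathcal A}$. For large $n$ and all $M\ge2$,

$$\mathbb P_\theta(\mathcal A^c)\le\frac{C_\delta}n,\qquad \mathbb P_\theta\{|\hat\theta-\theta_0|>M\}\le\frac C{nM},\qquad n\,\mathbb E_\theta\|T\|_\theta^2\le(1+\epsilon_\delta)\bar V, \tag{5}$$

where $\epsilon_\delta\to0$ as $\delta\to0$. The first two bounds follow from Markov's inequality. The third follows from Taylor's formula and the continuity of $F$.

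*Step 1: projection.* Define

$$\psi_{n,\theta}(x,y)=\sum_{i=1}^n\Big(\mathbb E_\theta[T\mid x_i=x,\,y_i=y]-\mathbb E_\theta[T\mid x_i=x]\Big).$$

This function satisfies (C1) at $\theta$. Its $i$-th summand, evaluated at $(x_i,y_i)$, is the orthogonal projection of $T$ onto the functions of $(x_i,y_i)$ that have mean zero given $x_i$. These $n$ subspaces are orthogonal. The inequalities of Cauchy–Schwarz and Bessel give

$$\mathbb E_\theta\|\psi_{n,\theta}\|_\theta^2\le n\,\mathbb E_\theta\|T\|_\theta^2\le(1+\epsilon_\delta)\bar V. \tag{6}$$

For every bounded $\xi(x,y)$ with mean zero given $x$, the projection property gives

$$\mathbb E_\theta[\psi_{n,\theta}\,\xi]=\mathbb E_\theta\Big[T\sum_i\xi(x_i,y_i)\Big]. \tag{7}$$

*Step 2: condition (C2).* Let $\beta(\theta)=\mathbb E_\theta T$. This function is smooth, and $|\beta|=O(n^{-1/2})$ by (5). Differentiating and applying (7) to the coordinates of $s_\theta$ gives

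$$\partial_\theta\beta=\mathbb E_\theta[\psi_{n,\theta}\otimes s_\theta]-\mathbb P_\theta(\mathcal A)\,I .$$

Let $\pi_n$ be a smooth probability density supported in $U_n$ with $\int|\nabla\pi_n|=O(n^{1/4})$. Integration by parts gives $\int\pi_n\,\partial_\theta\beta=O(n^{-1/4})$. Therefore

$$\int\pi_n(\theta)\,\mathbb E_\theta[\psi_{n,\theta}\otimes s_\theta]\,d\theta\ \to\ I. \tag{8}$$

*Step 3: condition (C3).* Fix $a\ne b$ and a bounded measurable $h\ge0$. Set

$$\xi(x,y)=\frac{h(x)}{p_a(x;\theta)}\left(\frac{\mathbb 1_{\{y=a\}}}{p_a(x;\theta)}-\frac{\mathbb 1_{\{y=b\}}}{p_b(x;\theta)}\right),$$

$$G(\vartheta)=\sum_i\xi(x_i,y_i)\big(p_a(x_i;\vartheta)-p_a(x_i;\theta)\big).$$

Definition 2, applied to each summand, gives $\mathbb E_\theta G(\hat\theta)\ge0$. Since $\nabla_\theta p_a=p_a\,s_\theta(x,a)$, equation (7) gives

$$\mathbb E_\theta\langle\nabla G(\theta),T\rangle=\mathbb E_\mu\big[h\,g_\theta^{ab}[\psi_{n,\theta}]\big].$$

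We compare these two expectations. Fix $M\ge2$ and $\epsilon>0$. For each fixed $\vartheta$, the summands of $G(\vartheta)$ and of $\nabla^2G(\vartheta)$ are independent and centered. They are bounded and Lipschitz on the ball $|\vartheta-\theta_0|\le M$. Hoeffding's inequality on a finite net shows that, except with probability exponentially small in $n$, both $|G|$ and $|\nabla^2G|$ are at most $\epsilon n$ on the whole ball.

When these bounds hold, Taylor's formula on $\mathcal A$ and the global bound $|G|\le Cn$ give

$$\big|G(\hat\theta)-\langle\nabla G(\theta),T\rangle\big|\le\epsilon n|T|^2+\epsilon n\,\mathbb 1_{\mathcal A^c}+Cn\,\mathbb 1_{\{|\hat\theta-\theta_0|>M\}} .$$

When they fail, the left side is $O(n)$. By (5), its expectation is at most $C_\delta\epsilon+C/M+o(1)$, with constants independent of $\epsilon$ and $M$. Since $\epsilon$ and $M$ are arbitrary,

$$\liminf_n\ \inf_{\theta\in U_n}\mathbb E_\mu\big[h\,g_\theta^{ab}[\psi_{n,\theta}]\big]\ge0. \tag{9}$$

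*Step 4: the limit.* By (6), the functions $\psi_{n,\theta}$ are bounded in $L^2$. In (C1), (6), (8) and (9), we may therefore replace the coefficients $p$, $s$ and $F$ by their values at $\theta_0$, with error $o(1)$.

Let $\psi$ be a weak limit point of the averages $\int\pi_n(\theta)\psi_{n,\theta}\,d\theta$. The linear relations pass to the limit, so $\psi$ is feasible at $\theta_0$. Convexity and weak lower semicontinuity of the norm give

$$V(\theta_0)\le\mathbb E_{\theta_0}\|\psi\|_{\theta_0}^2\le(1+\epsilon_\delta)\bar V .$$

Letting $\delta\to0$ completes the proof. □

### 4.2 An Optimal Estimator

We first approximate the optimal influence functions by a smooth family with strict incentives. We then implement this family by correcting the balancing estimator.

**Definition 5.** A family $(\psi_\theta)_{\theta\in\Theta}$ is *regular* if each $\psi_\theta$ is feasible at $\theta$ and the following hold for every compact $K\subset\Theta$.

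- The function $\psi_\theta(x,y)$ and its first two derivatives in $\theta$ exist and are bounded over $\theta\in K$, $x\in\mathcal X$ and all $y$.
- The gains $g_\theta^{ab}[\psi_\theta](x)$ are bounded below by a positive constant over $\theta\in K$, $x\in\mathcal X$ and $a\ne b$.

With $u$ as in Lemma 1, put

$$\omega_\theta(x)=\frac{e^{-u(\theta)\cdot x}}{Z(x;\theta)},\qquad H_\theta=\mathbb E_\mu[\omega_\theta xx^\top].$$

Let $\psi_\theta^0$ be the function (3) for the weight $\omega_\theta$. This family is regular by Lemma 2, because $\mathcal X$ is compact and does not contain $0$. We will use the identities

$$e^{-w_c^\circ(\theta)\cdot x}=\frac{\omega_\theta(x)}{p_c(x;\theta)},\qquad\mathbb E_\theta\nabla^2Q_c\big(w_c^\circ(\theta)\big)=H_\theta. \tag{10}$$

**Lemma 3.** *Let $\Phi:\Theta\times L^2\to\mathbb R$ be upper semicontinuous, and convex in its second argument. Suppose that for each $\theta$, some $\psi$ feasible at $\theta$ has $\Phi(\theta,\psi)<0$. Then some regular family has $\Phi(\theta,\psi_\theta)<0$ for all $\theta$.*

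*Proof.* Fix $\theta_0$ and such a $\psi$. Choose $t\in(0,1)$ small enough that $\Phi(\theta_0,(1-t)\psi+t\psi_{\theta_0}^0)<0$. Obtain $\psi^M$ from $\psi$ by setting it to zero at each $x$ where $\max_y|\psi(x,y)|>M$, or where (C1) or (C3) fails.

The function $f=(1-t)\psi^M+t\psi_{\theta_0}^0$ is bounded and satisfies (C1) at $\theta_0$ for every $x$. Its gains at $\theta_0$ are at least some $\gamma>0$ that does not depend on $M$. Define

$$f_\theta(x,y)=f(x,y)-\sum_cp_c(x;\theta)f(x,c)+\big(I-\mathbb E_\theta[f\otimes s_\theta]\big)F_\theta^{-1}s_\theta(x,y).$$

This function satisfies (C1) and (C2) at $\theta$. It is smooth in $\theta$, with derivatives that are locally bounded uniformly in $(x,y)$.

As $M\to\infty$, we have $\psi^M\to\psi$ in $L^2$. Hence $\mathbb E_{\theta_0}[f\otimes s_{\theta_0}]\to I$, and $f_{\theta_0}-f\to0$ uniformly. Fix $M$ so large that $\Phi(\theta_0,f_{\theta_0})<0$ and the gains of $f_{\theta_0}$ are at least $\gamma/2$. On some neighborhood of $\theta_0$, we then have $\Phi(\theta,f_\theta)<0$ and gains of at least $\gamma/4$.

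These neighborhoods cover $\Theta$. Combine the local families by a locally finite smooth partition of unity subordinate to this cover. At each $\theta$, the constraints are affine and $\Phi$ is convex, so the combined family has the required properties. □

**Proposition 3.** *Let $(\psi_\theta)$ be regular and let $K$ be compact. There is a sequence of deterministic incentive-compatible estimators, with values in a fixed bounded set, that has the following property. Uniformly over $\theta\in K$, except with probability $O(e^{-n^{1/5}/C})$,*

$$\hat\theta=\theta+\mathbb P_n\psi_\theta+O(n^{-4/5}),\qquad\mathbb P_n\psi_\theta=O(n^{-2/5}). \tag{11}$$

*Proof. Construction.* Choose $\rho$ so that $|w_c^\circ(\theta)|\le\rho-1$ for all $c$ and all $\theta$ within distance $1$ of $K$. Let $\tilde W$ and $\tilde\theta$ be as in Definition 3, with this radius.

Put $\phi_\theta=\psi_\theta-\psi_\theta^0$. Then $\mathbb E_\theta\phi_\theta=0$. Differentiating this identity and using (C2) for both families gives $\mathbb E_\theta\,\partial_\theta\phi_\theta=0$.

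For a dataset, define the correction $m=\mathbb P_n\phi_{\tilde\theta}$ and the misfit

$$r=|m|+|\mathbb P_n\partial_\theta\phi_{\tilde\theta}|+|\tilde W-W^\circ(\tilde\theta)|+\sum_c\big|\nabla^2Q_c(\tilde w_c)-H_{\tilde\theta}\big|+\operatorname{dist}(\tilde\theta,K).$$

Let $\chi(r)$ equal $1$ for $r\le n^{-1/3}$ and $0$ for $r\ge n^{-1/6}$, and let it be affine in $\log r$ in between. The estimator is

$$\hat\theta=\tilde\theta+\chi(r)\,m .$$

If some $x_i\notin\mathcal X$, or if $n$ is below a threshold fixed in the next part, output $\tilde\theta$ instead. Neither exception depends on the labels. The estimator is bounded because $|\chi(r)m|\le1$.

*Incentive compatibility.* Let unprimed quantities refer to $S^{i\to b}$ and primed ones to $S^{i\to a}$. If $r$ and $r'$ are both at least $n^{-1/6}$, Theorem 1(a) applies.

Otherwise, one of the two datasets has misfit below $n^{-1/6}$. In this part, let $\theta$ denote the value of the balancing estimator on that dataset. All error terms are uniform over such pairs of datasets.

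On that dataset, each $\tilde w_c$ is within $o(1)$ of $w_c^\circ(\theta)$, and the Hessian of $Q_c$ there is $H_\theta+o(1)$. Since $x$ is bounded, the Hessians of $Q_c$ at any two points of the ball are within a constant factor of each other. So $Q_c$ is uniformly strongly convex on the ball. Changing one report changes the gradient and the Hessian of $Q_c$ by $O(1/n)$. Hence $|\tilde W'-\tilde W|=O(1/n)$, and the minimizers for both datasets are interior. It follows that $|r'-r|=O(1/n)$.

The first-order conditions for class $a$ are

$$\nabla Q_a(\tilde w_a)=0,\qquad\nabla Q_a(\tilde w_a')=e^{-\tilde w_a'\cdot x_i}x_i/n .$$

Subtracting them and using (10) gives

$$n(\tilde w_a'-\tilde w_a)=\frac{\omega_\theta(x_i)}{p_a(x_i;\theta)}H_\theta^{-1}x_i+o(1).$$

The same formula holds for class $b$ with the opposite sign, and the other rows do not move. Write $\Delta f=f(x_i,a)-f(x_i,b)$. Applying $\Pi$ gives

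$$n(\tilde\theta'-\tilde\theta)=\Delta\psi_\theta^0+o(1).$$

Since $\mathbb P_n\partial_\theta\phi_\theta=o(1)$, the change in $\tilde\theta$ affects the correction only by $o(1/n)$. Hence

$$n(m'-m)=\Delta\phi_\theta+o(1).$$

The agent can also move the cutoff. If $\chi(r')\ne\chi(r)$, then $r\ge n^{-1/3}/2$ for large $n$. Since $|m|\le r$,

$$|\chi(r')-\chi(r)|\,|m|\le\frac{6\,|\log r'-\log r|}{\log n}\,r=O\Big(\frac1{n\log n}\Big).$$

Now use $\chi(r')m'-\chi(r)m=\chi(r')(m'-m)+(\chi(r')-\chi(r))m$. The last three displays give

$$n(\hat\theta'-\hat\theta)=(1-\chi(r'))\,\Delta\psi_\theta^0+\chi(r')\,\Delta\psi_\theta+o(1).$$

Both outputs are within $o(1)$ of $\theta$. By the mean value theorem,

$$n\log\frac{p_a(x_i;\hat\theta')}{p_a(x_i;\hat\theta)}=(1-\chi(r'))\,g_\theta^{ab}[\psi_\theta^0](x_i)+\chi(r')\,g_\theta^{ab}[\psi_\theta](x_i)+o(1).$$

Both families are regular, so the right side is positive once $n$ exceeds a threshold that does not depend on the dataset. This is the threshold used in the construction. The estimator therefore satisfies Definition 1 for every $n$.

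*Accuracy.* Now let $\theta\in K$ be the true parameter. The quantities

$$\nabla Q_c(w_c^\circ),\quad\nabla^2Q_c(w_c^\circ)-H_\theta,\quad\mathbb P_n\phi_\theta,\quad\mathbb P_n\partial_\theta\phi_\theta,\quad\mathbb P_n\psi_\theta$$

are averages of independent, bounded, centered terms. By Hoeffding's inequality, they all have norm at most $n^{-2/5}$, except with probability $O(e^{-n^{1/5}/C})$.

When they do, strong convexity gives $\tilde W-W^\circ(\theta)=O(n^{-2/5})$. Expanding the first-order conditions gives

$$\tilde w_c-w_c^\circ=-H_\theta^{-1}\nabla Q_c(w_c^\circ)+O(n^{-4/5}).$$

Applying $\Pi$ and (10) yields $\tilde\theta=\theta+\mathbb P_n\psi_\theta^0+O(n^{-4/5})$. Taylor's formula gives $m=\mathbb P_n\phi_\theta+O(n^{-4/5})$. Finally, $r=O(n^{-2/5})$, so $\chi(r)=1$ for large $n$. This proves (11). □

*Proof of Theorem 2(b).* For an integer $j\ge1$, let

$$\Phi(\theta,\psi)=\mathbb E_\theta\|\psi\|_\theta^2-V(\theta)-1/j .$$

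This function is upper semicontinuous by Proposition 1. Lemma 3 gives a regular family with

$$V(\theta)\le\mathbb E_\theta\|\psi_\theta\|_\theta^2<V(\theta)+1/j .$$

The middle term is continuous in $\theta$. So $V$ is a uniform limit of continuous functions and is continuous.

Apply Proposition 3 to this family and the ball $K_j=\{|\theta|\le j\}$. On bounded sets, $2\mathcal L(\theta,\hat\theta)=\|\hat\theta-\theta\|_\theta^2+O(|\hat\theta-\theta|^3)$. By (11) and the boundedness of the estimator, uniformly on $K_j$,

$$2nR_n(\theta)=n\,\mathbb E_\theta\|\mathbb P_n\psi_\theta\|_\theta^2+o(1)=\mathbb E_\theta\|\psi_\theta\|_\theta^2+o(1).$$

Choose $n_1<n_2<\cdots$ so that the $j$-th sequence of estimators has $2nR_n\le V+2/j$ on $K_j$ for all $n\ge n_j$. Use the $j$-th sequence when $n_j\le n<n_{j+1}$, and the first sequence when $n<n_1$. □

### 4.3 Total Variation

The large cost in Proposition 2 comes from the weight that log loss places on small probabilities. Consider instead the distance

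$$\mathrm{TV}(\theta,\vartheta)=\frac12\,\mathbb E_\mu\sum_y|p_y(x;\theta)-p_y(x;\vartheta)| .$$

The standard asymptotic bound for maximum likelihood in this distance is $\frac12\sqrt{D/n}$. An incentive-compatible estimator meets the same bound, however small $p_{\min}$ is.

**Corollary 1.** *There is a sequence of deterministic incentive-compatible estimators such that, for every $\theta$,*

$$\limsup_{n\to\infty}\sqrt n\ \mathbb E_\theta\,\mathrm{TV}(\theta,\hat\theta)\le\tfrac12\sqrt D .$$

*Proof.* Write $s=s_\theta$. For $\psi\in L^2$, let

$$\Sigma=\mathbb E_\theta[\psi\otimes\psi],\qquad N_\theta(\psi)=\mathbb E_\theta\langle s,\Sigma s\rangle^{1/2}.$$

The function $N$ is jointly continuous and is a seminorm in $\psi$. We have

$$\mathrm{TV}(\theta,\vartheta)=\tfrac12\,\mathbb E_\theta|\langle s,\vartheta-\theta\rangle|+O(|\vartheta-\theta|^2).$$

So the estimators of Proposition 3 satisfy $\sqrt n\,\mathbb E_\theta\mathrm{TV}\le\frac12N_\theta(\psi_\theta)+o(1)$, uniformly on $K$. We can apply Lemma 3 with $\Phi=N-\sqrt D-1/j$ and choose $n_j$ as in the preceding proof. It therefore suffices to find, for each $\theta$, a feasible $\psi$ with $N_\theta(\psi)\le\sqrt D$.

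The map $A\mapsto\mathbb E_\theta|As|$ is a norm on the linear operators on $\Theta$, so it has a minimizer subject to $\det A=1$. The score function never vanishes. Differentiating along $e^{tJ}A$, for all $J$ of trace zero, shows that $\mathbb E_\theta[(As\otimes As)/|As|]$ is a multiple of $I$. Rescale $A$ so that

$$\mathbb E_\theta\frac{As\otimes As}{|As|}=I,\qquad\text{and hence}\qquad\mathbb E_\theta|As|=D. \tag{12}$$

Let $\psi$ be $A^\top As/|As|$ minus its mean given $x$. It satisfies (C1) by construction and (C2) by (12). Writing $s_a=s(x,a)$, its gains are

$$|As_a|-\frac{\langle As_a,As_b\rangle}{|As_b|}\ge0,$$

so it is feasible.

The vector $A^{-\top}\psi$ is a unit vector minus its conditional mean. So $\Sigma'=A^{-\top}\Sigma A^{-1}$ has trace at most $1$. By Cauchy–Schwarz and (12),

$$N_\theta(\psi)^2\le\mathbb E_\theta|As|\cdot\mathbb E_\theta\frac{\langle As,\Sigma'As\rangle}{|As|}=D\operatorname{tr}\Sigma'\le D .\qquad\square$$

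## References

Anonymous (2020), "Incentive incompatibility of logistic regression." Manuscript.

Begg, Colin B. and Robert Gray (1984), "Calculation of polychotomous logistic regression parameters using individualized regressions." *Biometrika*, 71, 11–18.

Caragiannis, Ioannis, Ariel D. Procaccia, and Nisarg Shah (2016), "Truthful univariate estimators." In *International Conference on Machine Learning*.

Chan, K. C. G., S. C. P. Yam, and Z. Zhang (2016), "Globally efficient non-parametric inference of average treatment effects by empirical balancing calibration weighting." *Journal of the Royal Statistical Society B*, 78, 673–700.

Chen, Yiling, Chara Podimata, Ariel D. Procaccia, and Nisarg Shah (2018), "Strategyproof linear regression in high dimensions." In *ACM Conference on Economics and Computation*, 9–26.

Dekel, Ofer, Felix Fischer, and Ariel D. Procaccia (2010), "Incentive compatible regression learning." *Journal of Computer and System Sciences*, 76, 759–777.

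Devroye, Luc, László Györfi, and Gábor Lugosi (1996), *A Probabilistic Theory of Pattern Recognition*. Springer.

El-Mhamdi, El-Mahdi, Sadegh Farhadkhani, Rachid Guerraoui, and Lê-Nguyên Hoang (2023), "On the strategyproofness of the geometric median." In *Artificial Intelligence and Statistics*.

Fan, Yanqin, Yigit Okar, and Xuetao Shi (2024), "Iterative distributed multinomial regression." *arXiv:2412.01030*.

Gill, Richard D. and Boris Y. Levit (1995), "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound." *Bernoulli*, 1, 59–79.

Hainmueller, Jens (2012), "Entropy balancing for causal effects." *Political Analysis*, 20, 25–46.

Hampel, Frank R., Elvezio M. Ronchetti, Peter J. Rousseeuw, and Werner A. Stahel (1986), *Robust Statistics: The Approach Based on Influence Functions*. Wiley.

Huang, Yichen, Yuqi Pan, Michael Mitzenmacher, Milind Tambe, and Yiling Chen (2026), "Tight efficiency guarantees for strategyproof linear regression." *arXiv:2609.33976*.

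Krishnaswamy, Anilesh K., Haoming Li, David Rein, Hanrui Zhang, and Vincent Conitzer (2020), "Classification with strategically withheld data." *arXiv:2012.10203*.

Lewis, D. R. (1978), "Finite dimensional subspaces of $L_p$." *Studia Mathematica*, 63, 207–212.

Meir, Reshef, Ariel D. Procaccia, and Jeffrey S. Rosenschein (2012), "Algorithms for strategyproof classification." *Artificial Intelligence*, 186, 123–156.

Nissim, Kobbi, Rann Smorodinsky, and Moshe Tennenholtz (2012), "Approximately optimal mechanism design via differential privacy." In *Innovations in Theoretical Computer Science*.

Taddy, Matt (2015), "Distributed multinomial regression." *Annals of Applied Statistics*, 9, 1394–1414.

van der Vaart, A. W. (1998), *Asymptotic Statistics*. Cambridge University Press.

Zhao, Qingyuan and Daniel Percival (2017), "Entropy balancing is doubly robust." *Journal of Causal Inference*, 5, 20160010.

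Zhu, Ji, Hui Zou, Saharon Rosset, and Trevor Hastie (2009), "Multi-class AdaBoost." *Statistics and Its Interface*, 2, 349–360.
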